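# Hardness of Approximating Updated Lower Expectations for Imprecise Continuous-Time Hidden Markov Chains over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krak, De Bock and Siebes gave an algorithm for updating an imprecise continuous-time hidden Markov chain. Its number of steps is polynomial in the *horizon* $H$, the length of the time interval multiplied by the largest exit rate. We study how far this dependence can be reduced. When times are written in binary, approximating an updated lower probability within any fixed error below $1/2$ is PSPACE-hard. Under the Strong Exponential Time Hypothesis, error $1/3$ cannot be achieved in time $H^{1-\delta}$ times a polynomial in the input length, for any $\delta>0$. Both statements hold for acyclic chains with bounded interval rates, given two binary observations or one Gaussian observation. We also give an algorithm that attains exponent $1+\delta$ for events concerning the initial state, assuming interval rates, rational likelihoods and a precise initial distribution. This class contains our hard instances with binary outputs, so the lower bound on the exponent is sharp for it.

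## 1. Introduction

A continuous-time Markov chain models a system that jumps between finitely many states at given rates. If the rates are only known to lie in some set, and may vary within it according to time and history, one obtains an *imprecise continuous-time Markov chain* (ICTMC). If, in addition, the state is seen only through output variables, the result is an *imprecise continuous-time hidden Markov chain* (ICTHMC).

Krak, De Bock and Siebes (2017b) introduced ICTHMCs and gave an algorithm for the lower expectation of a function of the state at one time, given observed outputs. The algorithm integrates a differential equation in small steps, whose number is polynomial in the horizon $H$. However, writing down $H$ takes only about $\log H$ bits, and for a precise chain $O(\log H)$ matrix squarings bridge any gap between observations. One may therefore ask whether the imprecise model has a similar shortcut, or at least an algorithm that is substantially sublinear in $H$.

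Under standard complexity assumptions, it has neither. We encode any quantified Boolean circuit with $n$ variables and $m$ gates in an ICTHMC with $O(n^2+m)$ states, two observations and horizon at most $2^{n+o(n)}\,\mathrm{poly}(m)$. An updated lower probability is close to one if the circuit is true, and close to zero if it is false. The encoding works on a logarithmic scale, where lower likelihoods behave like piecewise linear signals. These signals can oscillate exponentially often, which lets them run through all assignments to the variables.

For queries about the initial state, we complement this with an algorithm whose exponent in $H$ is arbitrarily close to one. The main text states the results and explains the constructions. All proofs are in the appendix.

### 1.1 Related Work

Existing error guarantees for ICTMCs concern absolute error. The methods of Krak et al. (2017a) and Erreygers and De Bock (2017) reach error $\varepsilon$ in $O(H+H^2/\varepsilon)$ steps. For the closely related continuous-time Markov decision processes, Fearnley et al. (2016) reduce the exponent of $H$ to $1+1/k$, for any fixed $k$. Our algorithm uses their piecewise polynomial iteration. What we add is control of the *relative* error, which updating requires because the observations may be very unlikely.

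Known hardness results concern other problems. Majumdar et al. (2020) relate exact questions about continuous-time decision processes to the bounded continuous Skolem problem. Balaji et al. (2019) prove that finding an exactly optimal action in discrete time, with a binary horizon, is EXPTIME-complete. Their reduction uses exact comparisons and synchronous time steps, neither of which is available here. Mauá et al. (2014) prove hardness results for credal networks, but under epistemic irrelevance, inference in an explicitly given hidden Markov model is tractable (de Cooman et al., 2010). We know of no earlier hardness result for updating ICTHMCs.

Our reduction draws on several familiar ideas. Logarithms turn sums into maxima, as in idempotent analysis (Litvinov, 2007). Negation is removed by keeping two copies of every signal (Goldschlager, 1977). Composing piecewise linear maps produces exponentially many oscillations (see Telgarsky, 2016). Finally, Kawamura (2010) evaluates quantified formulas along the time axis of a differential equation. His equation may have an arbitrary efficiently computable, time-dependent Lipschitz right-hand side. Ours is autonomous and order-preserving, and has to generate its own clock.

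## 2. Preliminaries

Let $\mathcal X$ be a state space with $N$ elements. Products and inequalities of functions on $\mathcal X$ are pointwise, and $a^+:=\max\{a,0\}$.

### 2.1 Chains with Interval Rates

For distinct $x,y\in\mathcal X$, we are given bounds $0\le\underline q(x,y)\le\overline q(x,y)$. Let $\mathcal Q$ be the set of rate matrices whose off-diagonal entries respect these bounds. This set is non-empty, bounded and convex, and has separately specified rows. Together with an initial distribution $p$, it determines an ICTMC: the set of all processes, Markovian or not, that are consistent with $\mathcal Q$ and $p$.

The lower transition rate operator $\underline Qh:=\min_{Q\in\mathcal Q}Qh$ is given by

$$
[\underline Qh](x)=\sum_{y\ne x}\Big(\underline q(x,y)\big(h(y)-h(x)\big)^+-\overline q(x,y)\big(h(x)-h(y)\big)^+\Big).\tag{1}
$$

Let $[\underline T_th](x)$ be the lower expectation of $h(X_{s+t})$ given $X_s=x$. We use the following facts (Škulj, 2015; De Bock, 2017; Krak et al., 2017a). The function $t\mapsto\underline T_th$ is the unique solution of

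$$
\frac{\mathrm d}{\mathrm dt}\underline T_th=\underline Q\,\underline T_th,\qquad \underline T_0h=h.\tag{2}
$$

The operators $\underline T_t$ form a semigroup. They are monotone and non-negatively homogeneous, and they commute with adding a constant. The same statements hold for the upper operators $\overline Qh:=-\underline Q(-h)$ and $\overline T_th:=-\underline T_t(-h)$.

### 2.2 Observations and Updating

Outputs are observed at times $t_1<\dots<t_K$. Let $g_i(x)$ be the probability, or density, of the $i$-th observation when the state is $x$. Define

$$
\underline\beta:=\underline T_{t_1}\Big(g_1\,\underline T_{t_2-t_1}\big(g_2\cdots\underline T_{t_K-t_{K-1}}g_K\big)\Big),
$$

and define $\overline\beta$ in the same way from the upper operators. The lower probability, or density, of the observations is $\sum_xp(x)\underline\beta(x)$ (Krak et al., 2017b, Section 5.2). We only update when this number is positive.

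The *updated lower probability* of an event is the infimum of its posterior probability over all processes in the model. For an event $X_0\in D$, Sections 4 and 5 of Krak et al. (2017b) identify it as the root of $(1-\mu)a-\mu b$, with $a$ and $b$ as below. Thus

$$
\underline P(X_0\in D\mid\text{observations})=\frac a{a+b},\qquad a:=\sum_{x\in D}p(x)\underline\beta(x),\quad b:=\sum_{x\notin D}p(x)\overline\beta(x).\tag{3}
$$

An *instance* lists the rate bounds, the initial distribution, the output parameters, the observations and their times, as rationals in binary. We write $L$ for its length. Its *horizon* is

$$
H:=\Lambda t_K,\qquad\text{where }\ \Lambda:=\max_x\sum_{y\ne x}\overline q(x,y).
$$

## 3. Lower Bounds for the Updated Model

A *quantified Boolean circuit* is a sentence $\Phi=\mathsf Q_1\xi_1\cdots\mathsf Q_n\xi_n\,\varphi(\xi)$, where each $\mathsf Q_i$ is a quantifier and $\varphi$ is built from negations and binary conjunctions and disjunctions. Deciding its truth is PSPACE-complete (Stockmeyer and Meyer, 1973). Our main result encodes this problem in an ICTHMC.

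**Theorem 1.** *Given a quantified Boolean circuit $\Phi$ with $n\ge2$ variables and $m$ gates, and a positive integer $\Gamma$ in binary, one can construct in polynomial time an instance with the following properties.*

1. *There are $O(n^2+m)$ states, and the graph of possible transitions is acyclic. Every rate is zero, a precise number in $[1,7]$, or the interval $[0,3]$. Moreover, $5\le\Lambda\le10$. The initial distribution is uniform on two states $o$ and $r$.*
2. *The output is a binary function of the state, and the observations are $Y_\tau=Y_{2\tau}=1$.*
3. *The time $\tau$ satisfies $\tau\le2^{\,n+O(n/\log n)}(\Gamma+m^2)$.*
4. *The observations have positive lower probability, and the updated lower probability $\pi$ of $X_0=o$ satisfies*
$$
\ln\frac\pi{1-\pi}\ge\Gamma\ \text{ if $\Phi$ is true},\qquad \ln\frac\pi{1-\pi}\le-\Gamma\ \text{ if $\Phi$ is false}.
$$

The Strong Exponential Time Hypothesis (SETH) states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$ (Impagliazzo and Paturi, 2001).

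**Corollary 2.** *Fix $\varepsilon\in(0,1/2)$ and $\delta\in(0,1)$. The following hold already for the instances of Theorem 1.*

- (a) *Approximating $\pi$ within $\varepsilon$ is PSPACE-hard.*
- (b) *Approximating $\ln(\pi/(1-\pi))$, or the logarithm of the lower probability of the observations, within $H^{1-\delta}$ is PSPACE-hard.*
- (c) *Under SETH, no algorithm with runtime $H^{1-\delta}\,\mathrm{poly}(L)$ approximates $\pi$ within $1/3$, or the logarithm of the lower probability of the observations within $1$.*

On these instances, the logarithm of the lower probability of the observations lies in $[-H-\ln2,0]$. Part (b) therefore shows that the trivial approximation cannot be improved by any fixed power of $H$ in polynomial time, unless P equals PSPACE.

With continuous outputs, one observation is enough.

**Proposition 3.** *Theorem 1 remains true with part 2 replaced by the following: in each state the output is normally distributed with unit variance and a rational mean, and the only observation is $Y_\tau=0$. Positivity in part 4 then refers to the lower density. The statements about $\pi$ in Corollary 2 also hold for these instances.*

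Two features of the construction help to interpret these results. First, its state space splits into two closed classes, one containing $o$ and the other containing $r$. For every $s$, the event $X_0=o$ therefore coincides almost surely with an event about $X_s$. In particular, the lower bounds also apply to filtering, where $s$ is the last observation time.

Second, every non-absorbing state leads to the absorbing state of its class at rate at least one. Without observations, these chains are within $\varepsilon$ of their limit after time $\ln(1/\varepsilon)$, so long horizons are harmless. The difficulty is created by updating.

## 4. Constructing the Hard Instances

We first introduce circuits that process functions of time. We then show that ICTHMCs can simulate these circuits, and that the circuits can evaluate quantified sentences.

### 4.1 Envelope Circuits

**Definition 4.** An *envelope circuit* on $[0,\tau]$ is a finite acyclic network $\mathcal C$ of gates, one of which is the output gate $o$. Each gate $x$ has rational parameters, carries a *signal* $c_x:[0,\tau]\to\mathbb R$, and is of one of three kinds.

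- A *line* has $c_x(t)=\alpha+\rho t$, where $|\alpha|\le\tau$ and $|\rho|\le1$.
- A *max gate* has a set $I$ of one or two input gates, a parameter $\rho\in[0,1]$, and
$$c_x(t)=\max_{y\in I}\max_{0\le s\le t}\big(c_y(s)-\rho(t-s)\big).$$
- A *min gate* has the same data, and
$$c_x(t)=\min_{y\in I}\min_{0\le s\le t}\big(c_y(s)+\rho(t-s)\big).$$

By induction, every signal is 1-Lipschitz and satisfies $|c_x(0)|\le\tau$. Gates with $\rho=1$ therefore compute pointwise maxima and minima. Smaller values of $\rho$ give a gate memory.

Negation is available at the cost of doubling the circuit. Give each gate a twin, negating lines, exchanging max and min, and replacing inputs by their twins. The twin of $x$ then carries $-c_x$.

### 4.2 From Circuits to Chains

Given $\mathcal C$, take two states $x$ and $\hat x$ for each gate $x$, and three more states $r$, $\partial$ and $\partial'$. The states $\partial$ and $\partial'$ are absorbing, and $r$ moves to $\partial'$ at rate $5$. The remaining transitions are as follows.

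| State | Rate to $\hat x$ | Rate to each input of $x$ | Rate to $\partial$ |
|---|---|---|---|
| line $x$ | $1$ | none | $3-\rho$ |
| max gate $x$ | $1$ | $1$ | $3+\rho-\lvert I\rvert$ |
| min gate $x$ | $1$ | $[0,3]$ | $3-\rho$ |
| $\hat x$ | none | none | $6-c_x(0)/\tau$ |

The output is $1$ in $r$ and in the states $\hat x$, and $0$ elsewhere. The chain starts uniformly on $\{o,r\}$, and we observe $Y_\tau=Y_{2\tau}=1$.

The computation runs backwards in time. The interval between the observations loads the values $c_x(0)$ into the states $\hat x$. On the interval before the first observation, the log-likelihood at $x$ follows $c_x$, up to a drift shared by all gates. The state $r$ cancels this drift in the posterior odds.

**Proposition 5.** *Let $\tau\ge2$, and let $\pi$ be the updated lower probability of $X_0=o$. The observations have lower probability $\frac12e^{-10\tau}\big(1+\frac\pi{1-\pi}\big)$, and*

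$$
\left|\ln\frac\pi{1-\pi}-c_o(\tau)\right|\le14+|\mathcal C|\ln(55\tau).
$$

The error grows only logarithmically with the duration, whereas the signals can be scaled linearly with it.

### 4.3 Evaluating Quantified Sentences

To visit all assignments, a circuit needs a clock with exponentially many ticks. The usual construction folds a signal and recentres it, but no gate can add a constant to a signal. We use memory to translate in time instead.

Suppose that a signal $c$ satisfies $c(s)=\sigma(s-z)$ on $[z-\theta,t]\subseteq[0,\tau]$, where $\sigma>0$ and $\theta\ge0$. Then

$$
\min_{0\le s\le t}\Big(\max\{c(s),-\sigma\theta\}+\frac\sigma2(t-s)\Big)=\frac\sigma2(t-z-\theta).\tag{4}
$$

Indeed, the expression being minimised increases on $[z-\theta,t]$, and the clipping prevents earlier times from giving a smaller value. The minimum is thus attained at $s=z-\theta$.

The gates on the left of (4) do not depend on $z$, so they translate all such zero crossings of $c$ simultaneously. With $O(B)$ gates we can then replace every crossing by $B$ new ones, while losing only a factor $O(B)$ in amplitude. Taking $B$ close to $n$ gives a clock that wastes very little of the horizon.

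**Proposition 6.** *Let $\Phi$ be as in Theorem 1, and put $b:=\lceil\log_2n\rceil$, $B:=2^b$ and $k:=\lceil n/b\rceil$. Given a positive integer $A$ in binary, let $\tau:=64(128B)^kA$. One can construct in polynomial time an envelope circuit on $[0,\tau]$, with $O(n^2+m)$ gates, such that $c_o(\tau)\ge A$ if $\Phi$ is true and $c_o(\tau)\le-A$ otherwise.*

## 5. A Matching Inference Algorithm

By Equation (3), queries about the initial state only require $\underline\beta$ and $\overline\beta$ with small relative error. Their entries may be exponentially small in $H$, so we represent them in floating point, with binary exponents.

**Theorem 7.** *Fix $\delta>0$. Consider an instance with interval rates and rational likelihoods $g_i(x)\in[0,1]$, together with a rational $\varepsilon\in(0,1)$ whose length is included in $L$. All entries of $\underline\beta$ and $\overline\beta$ can be computed within a factor $1+\varepsilon$ in time*

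$$
(1+H)^{1+\delta}\,\varepsilon^{-\delta}\,\mathrm{poly}(L)
$$

*and space $\mathrm{poly}(L)$, where the polynomials depend on $\delta$. For a precise initial distribution, the same resources give the lower probability of the observations within a factor $1+\varepsilon$. If that probability is positive, they also give the updated lower probability of any event $X_0\in D$ within $\varepsilon$.*

The algorithm rests on the observation that, after uniformisation, the largest relative growth rate of a non-negative solution of (2) cannot increase with time. This permits a geometric time grid, on which the iteration of Fearnley et al. (2016) has small relative error.

For the queries covered by Theorem 7, distinguishing an updated lower probability of at most $1/3$ from one of at least $2/3$ is therefore PSPACE-complete. Under SETH, the infimum of the attainable exponents of $H$ is exactly one.

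## 6. Conclusions and Future Work

We have shown that the dependence on the horizon in updating an ICTHMC cannot be made polylogarithmic unless P equals PSPACE, and that its exponent cannot fall below one unless SETH fails. This already holds for constant error, bounded rates and at most two observations.

Several questions remain. Our algorithm covers the initial state, and we have not shown that the same exponent is attainable at arbitrary query times, where the recursion involves functions of both signs. Our hard instances use a growing number of states, rate intervals that contain zero, and likelihood ratios that are zero or extremely small. It would be useful to know whether excluding one of these features permits a runtime polynomial in $\log H$.

## Appendix A. Proofs of the Results in Section 4

**Proof of Proposition 5.** Let $g$ be the indicator of the states with output $1$, and let $g^*:=g\,\underline T_\tau g$. Then

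$$
g^*(\hat x)=e^{c_x(0)-6\tau},\qquad g^*(r)=e^{-5\tau},
$$

and $g^*$ vanishes elsewhere. For every state $y$, put $w_y(t):=e^{6\tau+4t}[\underline T_tg^*](y)\ge0$.

We have $\underline\beta(o)=e^{-10\tau}w_o(\tau)$. Since $\{r,\partial'\}$ is closed and has precise rates, we also have $\underline\beta(r)=\overline\beta(r)=e^{-10\tau}$. Equation (3) gives $\pi/(1-\pi)=w_o(\tau)$, and the formula for the lower probability of the observations follows.

It remains to estimate $w_o(\tau)$. By (1) and (2), every gate $x$ satisfies $w_x(0)=0$ and

$$
\dot w_x=w_{\hat x}+
\begin{cases}
\rho w_x&\text{for a line},\\
-\rho w_x+\sum_{y\in I}w_y&\text{for a max gate},\\
\rho w_x-3\sum_{y\in I}(w_x-w_y)^+&\text{for a min gate}.
\end{cases}\tag{5}
$$

The exit rate of $\hat x$ lies in $[5,7]$ and $c_x$ is 1-Lipschitz, so

$$
e^{c_x(0)-3t}\le w_{\hat x}(t)\le e^{c_x(0)-t}\le e^{c_x(t)}.\tag{6}
$$

*Upper estimate.* Suppose that $C\ge1$ and that every input $y$ of $x$ satisfies $w_y\le Ce^{c_y}$ on $[0,\tau]$. We show that $w_x\le5\tau Ce^{c_x}$ on $[0,\tau]$.

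For a line, (5) and (6) give

$$
w_x(t)\le\int_0^te^{\rho(t-s)+c_x(s)}\,\mathrm ds=te^{c_x(t)}.
$$

For a max gate, we have $c_y\le c_x$ for each input, and $c_x(s)-\rho(t-s)\le c_x(t)$ for $s\le t$. Hence

$$
w_x(t)\le3C\int_0^te^{c_x(s)-\rho(t-s)}\,\mathrm ds\le3\tau Ce^{c_x(t)}.
$$

For a min gate, let $d:=\min_{y\in I}c_y$. This function is 1-Lipschitz and at least $c_x$. Keeping in (5) only an input that attains $d$, we obtain $\dot w_x\le-2w_x+4Ce^d$. Therefore

$$
w_x(s)\le4C\int_0^se^{-2(s-v)}e^{d(s)+(s-v)}\,\mathrm dv\le4Ce^{d(s)}.
$$

We also have $\dot w_x\le\rho w_x+w_{\hat x}$, and (6) gives $\int_s^tw_{\hat x}\le e^{c_x(0)-s}\le e^{d(s)}$. It follows that

$$
w_x(t)\le5Ce^{d(s)+\rho(t-s)}\qquad\text{for all }s\le t.
$$

Minimising over $s$ yields $w_x(t)\le5Ce^{c_x(t)}$.

Induction along the circuit now gives $w_o(\tau)\le(5\tau)^{|\mathcal C|}e^{c_o(\tau)}$.

*Lower estimate.* Every gate satisfies $\dot w_x\ge-6w_x+w_{\hat x}$. By (6),

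$$
w_x(t)\ge e^{c_x(0)-6t}\qquad\text{for }t\ge1.\tag{7}
$$

In particular, $w_x\ge e^{c_x-14}$ on $[1,2]$. Suppose that $E\ge14$ and that every input $y$ satisfies $w_y\ge e^{c_y-E}$ on $[1,\tau]$. We show that $w_x\ge e^{c_x-E-4}$ on $[1,\tau]$.

For a line, $w_x(t)\ge e^{\rho(t-1)}w_x(1)\ge e^{c_x(t)-14}$.

For a max gate and $t\ge2$, choose $y$ and $s$ that attain $c_x(t)$. There is a unit interval $J\subseteq[1,t]$ all of whose points are within distance $2$ of $s$. The function $v\mapsto c_y(v)-\rho(t-v)$ is 2-Lipschitz, so

$$
w_x(t)\ge\int_Je^{c_y(v)-E-\rho(t-v)}\,\mathrm dv\ge e^{c_x(t)-E-4}.
$$

For a min gate, let $z:=e^{c_x-E}$. Then $z(1)\le w_x(1)$, and $z\le w_y$ on $[1,\tau]$ for every input $y$. By the definition of the gate, $z(t)\le e^{\rho(t-s)}z(s)$ whenever $s\le t$. Assume that $w_x(t)<z(t)$, and let $s\in[1,t)$ be the last earlier time at which they are equal. On $[s,t]$, the sum in (5) vanishes. Hence

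$$
w_x(t)\ge e^{\rho(t-s)}z(s)\ge z(t),
$$

which is a contradiction.

Induction gives $w_o(\tau)\ge e^{c_o(\tau)-14-4|\mathcal C|}$. Since $\ln55>4$, the two estimates prove the proposition. ∎

**Proof of Proposition 6.** Add dummy variables so that the quantifier prefix consists of $k$ blocks of $b$ variables. An assignment to the first $j$ blocks is a word $\nu\in\{0,\dots,B-1\}^j$. Let $\Phi_\nu$ be the sentence that remains after this assignment. We say that a signal *represents* a truth value at level $a>0$ on a set of times if, throughout that set, it is at least $a$ when the value is true and at most $-a$ when it is false.

*Time layout.* For $0\le j\le k$, define

$$
u_j:=\frac\tau{16}(32B)^{-j},\qquad\sigma_j:=2^{-j},\qquad A_j:=2^jA.
$$

The choice of $\tau$ ensures that

$$
A_j\le A_k=\sigma_ku_k/4\le\sigma_ju_j/4.\tag{8}
$$

Let $z_\emptyset:=\tau/2$. For a word $\nu$ of length $j<k$ and $0\le i<B$, let

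$$
z_{\nu i}:=z_\nu+\theta_{j,i},\qquad\theta_{j,i}:=6u_j+(32i+8)u_{j+1}.
$$

A word $\nu$ of length $j$ has a *cell* and a *reading window*, given by

$$
J_\nu:=[z_\nu,z_\nu+8u_j],\qquad W_\nu:=[z_\nu+7u_j,z_\nu+8u_j].
$$

Since $u_j=32Bu_{j+1}$,

$$
[z_{\nu i}-8u_{j+1},\,z_{\nu i}+16u_{j+1}]\subseteq[z_\nu+6u_j,\,z_\nu+7u_j].\tag{9}
$$

In particular, the cells of the children of $\nu$ lie inside $J_\nu$ and precede $W_\nu$.

*The clock.* We construct signals $\chi_0,\dots,\chi_k$ such that, for every word $\nu$ of length $j$,

$$
\chi_j(t)=\sigma_j(t-z_\nu)\qquad\text{whenever }|t-z_\nu|\le8u_j.\tag{10}
$$

Start with the line $\chi_0(t):=t-\tau/2$. Given $\chi_j$ and $\theta\in[0,8u_j]$, let $\ell_{j,\theta}$ be the signal of a min gate with parameter $\sigma_{j+1}$ and single input $\max\{\chi_j,-\sigma_j\theta\}$. By (4) and (10), it equals $\sigma_{j+1}(t-z_\nu-\theta)$ on $J_\nu$, for every $\nu$ of length $j$.

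For $[a-h,a+h]\subseteq[0,8u_j]$, define the tent $V_j[a,h]:=\min\{\ell_{j,a-h},-\ell_{j,a+h}\}$. It uses a constant number of gates and satisfies

$$
V_j[a,h](t)=\sigma_{j+1}\big(h-|t-z_\nu-a|\big)\qquad\text{for }t\in J_\nu.\tag{11}
$$

All tents below meet the condition on $a$ and $h$, by (9). Put

$$
\chi_{j+1}:=\max_{0\le i<B}V_j[\theta_{j,i}+8u_{j+1},\,8u_{j+1}].
$$

The centres of these tents are $32u_{j+1}$ apart. If $|t-z_{\nu i}|\le8u_{j+1}$, the $i$-th centre is a nearest one, and (11) gives $\chi_{j+1}(t)=\sigma_{j+1}(t-z_{\nu i})$. This proves (10) for $j+1$.

*The variables.* By (11), the signal $V_j[\theta_{j,i}+4u_{j+1},8u_{j+1}]$ is at least $4\sigma_{j+1}u_{j+1}$ on $J_{\nu i}$. On $J_{\nu i'}$ with $i'\ne i$, it is at most $-20\sigma_{j+1}u_{j+1}$. For a variable in block $j+1$, take the maximum of these signals over all $i$ that make the variable true. By (8) and the nesting of cells, the result represents that variable at level $A_k$ on the cell of every complete assignment.

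Now evaluate $\varphi$ on these signals, using min, max and negation. We obtain a signal $\Psi_k$ that represents $\Phi_\nu$ at level $A_k$ on $W_\nu$, for every $\nu$ of length $k$.

*The quantifiers.* Suppose that $\Psi_{j+1}$ represents $\Phi_{\nu'}$ at level $A_{j+1}$ on $W_{\nu'}$, for every $\nu'$ of length $j+1$. For $0\le i<B$, let

$$
G_i:=\min\Big\{\Psi_{j+1},\ A_{j+1},\ V_j\big[\theta_{j,i}+\tfrac{15}2u_{j+1},\,\tfrac14u_{j+1}\big]\Big\}.
$$

Fix $\nu$ of length $j$. By (8) and (11), the tent in this definition is at least $A_{j+1}$ at the midpoint of $W_{\nu i}$, and at most $-A_{j+1}$ on $J_\nu\setminus W_{\nu i}$.

Let $M_i$ be the signal of a max gate with input $G_i$ and parameter $\rho:=A_{j+1}/(4u_j)$, which is at most one by (8). Consider $t\in W_\nu$.

If $\Phi_{\nu i}$ is true, then $G_i=A_{j+1}$ at the midpoint of $W_{\nu i}$. By (9), this point precedes $t$ by at most $2u_j$. Thus

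$$
M_i(t)\ge A_{j+1}-2\rho u_j=A_j.
$$

If $\Phi_{\nu i}$ is false, then $G_i\le-A_{j+1}$ throughout $J_\nu$. Earlier times precede $t$ by at least $7u_j$, and $G_i\le A_{j+1}$ everywhere. Thus

$$
M_i(t)\le\max\{-A_{j+1},\,A_{j+1}-7\rho u_j\}\le-A_j.
$$

So $M_i$ represents $\Phi_{\nu i}$ at level $A_j$ on $W_\nu$. Combine $M_0,\dots,M_{B-1}$ in a binary tree that follows the quantifiers of block $j+1$, with max for $\exists$ and min for $\forall$. The resulting signal $\Psi_j$ represents $\Phi_\nu$ at level $A_j$ on $W_\nu$, for every $\nu$ of length $j$.

The output is $\Psi_0$. It has the required value at $\tau$ because $\tau\in W_\emptyset$. Each block uses $O(bB)$ gates, so the total is $O(kbB+m)=O(n^2+m)$, also after removing negations. All parameters can be computed in polynomial time. ∎

## Appendix B. Proofs of the Results in Section 3

**Proof of Theorem 1.** Let $M=O(n^2+m)$, with $M\ge n$, bound the number of gates in Proposition 6. Apply that proposition with $A:=2\Gamma+cM^2$, where $c$ is a sufficiently large absolute integer constant. Since $(b+7)k=n+O(n/\log n)$, the duration $\tau=64\cdot2^{(b+7)k}A$ satisfies part 3.

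Build the chain of Section 4.2. Parts 1 and 2 can be read from its definition. The error in Proposition 5 is at most $O(Mn)+M\ln A$. Since $\ln A\le\sqrt A$, this is at most $A/2$ when $c$ is large enough. As $A/2\ge\Gamma$, part 4 follows. ∎

**Proof of Corollary 2.** For (a), choose a constant $\Gamma$ with $e^{-\Gamma}<1/2-\varepsilon$. Comparing the approximation with $1/2$ then decides $\Phi$.

By Proposition 5, the logarithm of the lower probability of the observations is at least $-10\tau+\Gamma-\ln2$ when $\Phi$ is true, and at most $-10\tau$ otherwise. If $\Gamma\ge4$, an approximation of this logarithm, or of $\ln(\pi/(1-\pi))$, within $\Gamma/4$ therefore decides $\Phi$.

For (b), note that $H\le20\tau\le Z\Gamma$, where $Z=2^{O(n)}(1+m^2)$ is an integer independent of $\Gamma$. Take $\Gamma:=(4Z)^{\lceil1/\delta\rceil}$. This number has polynomial length, and $H^{1-\delta}\le Z\Gamma^{1-\delta}\le\Gamma/4$.

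For (c), take $\Gamma=4$ and quantify the variables of a $k$-SAT formula existentially. For fixed $k$, both $m$ and $L$ are polynomial in $n$, while $H\le2^{n+o(n)}$. The assumed algorithm would decide $k$-SAT in time $2^{(1-\delta)n+o(n)}$ for every fixed $k$, contradicting SETH. ∎

**Proof of Proposition 3.** Use the chain of Theorem 1 with $\Gamma+3$ in place of $\Gamma$, and let $g^*$ be as in Appendix A. Where $g^*(x)>0$, the number $-\ln g^*(x)$ is a rational in $[5\tau,7\tau]$. By approximating a square root, choose a rational mean $\mu_x$ with $|\mu_x^2/2+\ln g^*(x)|\le1$. In all other states, take $\mu_x:=10\tau$.

Up to a common factor, the output density at zero is $\phi(x)=e^{-\mu_x^2/2}$. It satisfies

$$
e^{-1}g^*\le\phi\le e\,g^*+e^{-50\tau}.
$$

The same inequalities hold after applying $\underline T_\tau$, or $\overline T_\tau$, to both $g^*$ and $\phi$. By (7), $[\underline T_\tau g^*](o)\ge e^{-17\tau}$, and $[\overline T_\tau g^*](r)=e^{-10\tau}$. Replacing $g^*$ by $\phi$ thus multiplies each of these two numbers by a factor in $[e^{-1},e^2]$. By (3), $\ln(\pi/(1-\pi))$ changes by at most $3$. The arguments about $\pi$ in Corollary 2 apply unchanged. ∎

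## Appendix C. Proofs of the Results in Section 5

The case $\Lambda=0$ is immediate, so rescale time to make $\Lambda=1$. Let $Fh:=h+\underline Qh$ and $S_t:=e^t\underline T_t$, so that $\frac{\mathrm d}{\mathrm dt}S_th=FS_th$. Call $(x,y)$ an *edge* if $q(x,y):=\underline q(x,y)$ is positive. For $\overline\beta$, use $\overline Q$, $\overline T_t$ and $q:=\overline q$ instead. Everything below covers both cases.

The map $F$ is a minimum, or maximum, of stochastic matrices, and is therefore monotone and non-negatively homogeneous. For $h\ge0$, the vector $S_th$ is non-decreasing in $t$, and

$$
h+tFh\le S_th\le e^t\max h,\qquad [Fh](x)\ge q(x,y)h(y).\tag{12}
$$

The Picard iterates

$$
h_0(t):=h,\qquad h_{i+1}(t):=h+\int_0^tFh_i(s)\,\mathrm ds
$$

increase to $S_th$. Define the *growth rate* $R(h):=\inf\{C\ge0:Fh\le Ch\}$. For $h\ne0$, let $h_{\min}$ be its smallest positive entry.

**Lemma 8.** *Let $h\ge0$ be non-zero, with $R(h)<\infty$. Then $S_th\le e^{R(h)t}h$ and, for $t>0$,*

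$$
R(S_th)\le\min\Big\{R(h),\ \frac Nt\Big(t+\ln\frac{\max h}{h_{\min}}\Big)\Big\}.
$$

**Proof.** The first inequality holds for every Picard iterate by induction, and hence for their limit. It implies

$$
S_sS_th=S_tS_sh\le e^{R(h)s}S_th.
$$

Differentiating at $s=0$ gives $R(S_th)\le R(h)$. By the semigroup property, $R(S_th)$ is non-increasing in $t$.

The support of $S_th$ is that of $h$. For $s\le t$, we therefore have

$$
R(S_th)\le R(S_sh)\le\sum_{x:\,h(x)>0}\frac{\mathrm d}{\mathrm ds}\ln[S_sh](x).
$$

Integrate over $[0,t]$ and apply (12). ∎

An observation can make the growth rate infinite. The next lemma repairs this at the price of a small shift in time.

**Lemma 9.** *Let $h\ge0$, and let $h^*(x)$ be the maximum of $h$ over the states reachable from $x$ along edges, including $x$. Let $\lambda,\eta\in(0,1]$, with $\lambda\le q(x,y)$ on every edge. Put $\kappa:=(\lambda\eta/N)^N$ and $\tilde h:=\max\{h,\kappa h^*\}$. Then $h\le\tilde h\le S_\eta h$ and $R(\tilde h)\le1/\kappa$.*

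**Proof.** By (12), $[S_{\eta/N}h](x)\ge(\lambda\eta/N)h(y)$ on every edge. Iterating along paths of length less than $N$ gives $S_\eta h\ge\kappa h^*$, and hence the first claim. Since $h^*$ does not increase along edges, (1) and its conjugate give $Fh^*\le h^*$. Consequently $F\tilde h\le Fh^*\le h^*\le\tilde h/\kappa$. ∎

**Lemma 10.** *If $h\ge0$ and $tR(h)\le\gamma\le1/4$, then*

$$
h_k(t)\le S_th\le\big(1+(2\gamma)^{k+1}\big)h_k(t).
$$

*For fixed $k$, rational $t\le H$ and floating-point $h$, the vector $h_k(t)$ can be computed with relative error $2^{-P}$ in time polynomial in $L$, $P$ and the lengths of $h$ and $t$.*

**Proof.** For $s\le t$, Lemma 8 gives $S_sh-h\le2\gamma h$, which is the case $k=0$. If the estimate holds for $k$ on $[0,t]$, then monotonicity and homogeneity give

$$
S_sh-h_{k+1}(s)\le(2\gamma)^{k+1}\int_0^sFh_k(v)\,\mathrm dv=(2\gamma)^{k+1}\big(h_{k+1}(s)-h\big)\le(2\gamma)^{k+2}h.
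$$

Since $h\le h_{k+1}(s)$, this proves the estimate for $k+1$.

For the computation, restrict attention to the support of $h$, as the other entries stay zero. Write $h_i(st)=h\,z_i(s)$ for $s\in[0,1]$. Then

$$
z_{i+1}(s)=1+\int_0^s\hat Fz_i(v)\,\mathrm dv,\qquad\text{where }\ \hat Fz:=tF(hz)/h.
$$

The map $\hat F$ is monotone and homogeneous, with $\hat F1\le1/4$. Hence the iterates have entries in $[1,4/3]$. Moreover, $\hat F$ is 1-Lipschitz in the maximum norm on vectors with entries in $[1/2,2]$, because $\|z-z'\|\le d$ then implies $z\le(1+2d)z'$.

By (1), $[\hat Fz](x)$ is $tz(x)$ plus a sum over $y$ of terms

$$
tq(x,y)\big(\alpha z(y)-z(x)\big)^+-tq'(x,y)\big(z(x)-\alpha z(y)\big)^+,
$$

where $\alpha=h(y)/h(x)$ and $q'$ is the other rate bound. If $\alpha\ge4$, this term is linear on the range considered, and its coefficient $tq(x,y)\alpha$ is at most $1/4$ by (12). All the coefficients needed are therefore bounded by $2^{O(L)}$. They can be rounded to polynomially many bits with any prescribed exponentially small absolute error.

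The iterates are piecewise polynomials of degree at most $k$. In each iteration, a piece is split at the zeros of at most $N^2$ polynomials, so there are at most $(kN^2+1)^k$ pieces. Real zeros of rational polynomials can be located to $P'$ bits in polynomial time, and doing so changes the integral by at most $2^{O(L)-P'}$ per zero. The Lipschitz bound shows that later iterations do not amplify these errors. A polynomial $P'$ therefore suffices and, as $k$ is fixed, all numbers have polynomial length. ∎

**Proof of Theorem 7.** We evaluate the recursion for $\underline\beta$, or $\overline\beta$, with the operators $S_t$, and multiply by $e^{-H}$ at the end. Every operation in this recursion is monotone and homogeneous, so logarithmic errors add up without amplification. We keep their total below $\varepsilon/2$. Gaps of length zero are skipped, and we stop if the vector vanishes.

*Parameters.* Let $\lambda$ be the smallest of $1$, the positive rate bounds, the positive likelihood values and the positive gaps $t_i-t_{i-1}$, where $t_0:=0$. For $\eta\in(0,1]$, let $\kappa$ be as in Lemma 9, and put

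$$
M:=\lceil2H\rceil+K\lceil\log_2(1/(\lambda\kappa))\rceil+2.
$$

Since $M$ grows only logarithmically in $1/\eta$, we can choose $\eta=2^{-O(L)}$ such that

$$
\eta\le\frac\lambda2,\qquad\frac{2\eta NM}\lambda\le\frac\varepsilon{4K}.
$$

Then $\log(1/\kappa)\le\mathrm{poly}(L)$ and $M\le2H+\mathrm{poly}(L)$.

*The start of a gap.* At the start of a gap of length $\Delta$, replace the current vector $h$ by $\tilde h$ from Lemma 9. Such a replacement reduces the smallest positive entry by at most a factor $\kappa$, and an observation reduces it by at most a factor $\lambda$. Allowing an overall factor two for numerical error, all positive entries remain between $(\lambda\kappa)^K/2$ and $2e^H$. Lemmas 8 and 9 give

$$
R(S_t\tilde h)\le\min\{1/\kappa,\ NM/t\}\qquad\text{for }0\le t\le\Delta.\tag{13}
$$

As $\Delta-\eta\ge\lambda/2$, they also give

$$
S_\Delta h\le S_\Delta\tilde h\le e^{\varepsilon/(4K)}S_{\Delta-\eta}\tilde h\le e^{\varepsilon/(4K)}S_\Delta h.
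$$

All replacements together thus contribute at most $\varepsilon/4$ to the logarithmic error.

*Crossing a gap.* Let $k:=\lceil1/\delta\rceil$ and $\gamma\le1/4$. At elapsed time $t$, take a step whose length is a power of two between one eighth and one quarter of

$$
\gamma\max\{\kappa,\ t/(NM)\},
$$

shortening the last step if necessary. The computed vector is within a factor two of $S_t\tilde h$, so its growth rate is at most four times the bound (13). We may therefore advance it by the $k$-th Picard iterate, as in Lemma 10.

A gap takes $O\big(NM\gamma^{-1}\log(2+H/\kappa)\big)$ steps. The total over all gaps is thus at most $Z/\gamma$, where $Z=(1+H)\,\mathrm{poly}(L)$ does not depend on $\gamma$. The Picard steps contribute a logarithmic error of at most $2Z(2\gamma)^k$. Choose $\gamma\le1/4$ to be the largest power of two for which this is at most $\varepsilon/8$. The number of steps is then

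$$
O\big(Z^{1+1/k}\varepsilon^{-1/k}\big)\le(1+H)^{1+\delta}\varepsilon^{-\delta}\,\mathrm{poly}(L).
$$

Mantissas of polynomial length keep the total rounding error below $\varepsilon/8$. The exponents and grid times also have polynomial length. By Lemma 10, each step takes polynomial time, and only the current vector has to be stored.

The total logarithmic error is at most $\varepsilon/2$, and $e^{\varepsilon/2}\le1+\varepsilon<2$. This also justifies, by induction over the steps, the factor two used above. The remaining claims follow by summing against $p$ and applying Equation (3). ∎
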